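# Alternating Diffusion on Closed Loops: Sampling Mixtures across High Barriers of Bounded Slope

Claude

*Autonomous unpublished manuscript*

## Abstract

This work gives a zeroth-order sampler whose cost has the squared slope of a free-energy barrier in its exponent, in place of the height. The target is an unknown mixture of $m$ components in $\mathbb R^d$, each a log-Lipschitz perturbation of a smooth strongly log-concave density. We assume that these densities are connected by constant overlaps, and that the Lipschitz constants and the sub-Gaussian norms of their scores relative to the target are at most $G$. The components may differ in shape and have exponentially small weights. The algorithm reaches total variation error $\varepsilon$ with $\Theta^{O(1+G^2)}$ function evaluations, where $\Theta$ bounds $d$, $m$, $1/\varepsilon$, $G^2$, the condition numbers and the norms of the modes. It needs no warm start, mode location or reaction coordinate. For bounded $G$ the cost is polynomial, although the log-Sobolev constant can be exponential in $d$. For large $G$ and $d\ge G^2$, every algorithm needs $e^{\Omega(G^2)}$ queries on this class. The method joins the two ends of a trajectory of the proximal sampler, giving a ring of interacting particles in whose density the mixture weights nearly cancel.

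## 1 Introduction

The proximal sampler (Lee et al., 2021) draws from $\pi\propto e^{-f}$ by alternately adding and removing Gaussian noise. Its convergence rate is controlled by the log-Sobolev constant of $\pi$ (Chen et al., 2022). When two modes are separated by a region of small probability, that constant is exponential in the height of the barrier.

Takagi and Nitanda (2026) implement the proximal sampler with function values alone. Their particles interact through inverse-density weights, which favor sparsely occupied regions. They observe better exploration in dimensions three and five, and they leave open both the theory of the interaction and its usefulness in high dimension. Umbrella sampling and metadynamics also push particles toward sparse regions (Torrie and Valleau, 1977; Laio and Parrinello, 2002). To avoid estimating a density in $\mathbb R^d$, these methods ask the user for a low-dimensional reaction coordinate.

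Some assumption is unavoidable, because an isolated mode can take exponentially many queries to find (Ge et al., 2018). The main polynomial guarantees for mixtures assume that the components are translates of one density (Ge et al., 2018), or that the important modes have been located (Koehler et al., 2025; Lee and Santana-Gijzen, 2025). Neither covers modes of different shapes that are joined by a long and improbable passage of moderate slope. *Can polynomially many interacting particles cross such a passage in high dimension without being told where it is?*

We show that they can, with a different interaction from that of Takagi and Nitanda. We place the particles on a ring, let neighbors share a noisy observation, and divide by the smoothed target density at each observation.

### 1.1 Contributions

- We prove that mixtures of $m$ perturbed strongly log-concave components, with slopes at most $G$ and a connected graph of constant overlaps, can be sampled at cost $\Theta^{O(1+G^2)}$ (Theorem 1). There is no dependence on the smallest weight or on the log-Sobolev constant. To our knowledge, this is the first polynomial guarantee for crossing exponentially improbable passages between components of general shape, given only $f$.
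- We prove three estimates for closed loops of the proximal sampler. The loops of a strongly log-concave density satisfy a Poincaré inequality. The total loop mass of a mixture is bounded independently of its weights. The loops of the target dominate most loops of any strongly log-concave density of bounded slope, up to a polynomial factor (Lemmas 2–4).
- We prove a lower bound of $e^{\Omega(G^2)}$ queries for large $G$ and $d\ge G^2$ (Theorem 2). In this range, and for constant overlaps, the logarithm of the worst-case cost is determined up to a factor $O(\log\Theta)$.

The absolute constants in the exponents are large and have not been optimized.

## 2 Preliminaries

### 2.1 Definitions

We identify measures with their densities and write $\varphi_h$ for the density of $\mathcal N(0,hI)$. The KL divergence and the relative Fisher information are
$$H_\nu(\mu)=\int\mu\log\frac\mu\nu,\qquad J_\nu(\mu)=\int\mu\,\Big\|\nabla\log\frac\mu\nu\Big\|^2 .$$
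A log-Sobolev inequality (LSI) with constant $c$ means $H_\nu\le\frac c2J_\nu$, or equivalently $\mathrm{Ent}_\nu(g^2)\le2c\int\|\nabla g\|^2d\nu$. A Poincaré inequality with constant $c$ means $\mathrm{Var}_\nu(g)\le c\int\|\nabla g\|^2d\nu$.

The *overlap* of two nonnegative functions is $\mathrm{ov}(\mu,\nu)=\int\min(\mu,\nu)$. A law $\rho$ *$K$-covers* $\nu$ if $\mathrm{ov}(K\rho,\nu)\ge1/4$. The *slope* of $\nu$ relative to $\pi$ is
$$S_\pi(\nu)=\inf\Big\{G>0:\int\exp\big(\|\nabla\log(\nu/\pi)\|^2/G^2\big)\,d\nu\le e\Big\}.$$
It measures the extra force needed to hold a particle in $\nu$. Jensen's inequality gives $J_\pi(\nu)\le S_\pi(\nu)^2$.

We call $\nu\propto e^{-V}$ *regular* if $V\in C^2$ and $I\preceq\nabla^2V\preceq L'I$ for some finite $L'$.

### 2.2 Proximal Sampling

For a positive density $\mu$, let $\mu^Y=\mu*\varphi_h$ and $\mu(x\mid y)=\mu(x)\varphi_h(x-y)/\mu^Y(y)$. One iteration of the proximal sampler is
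$$Y_s\sim\mathcal N(X_s,hI),\qquad X_{s+1}\sim\mu(\cdot\mid Y_s). \tag{1}$$
Its Markov operator is $P_\mu=\Pi^*\Pi$, where $\Pi:L^2(\mu)\to L^2(\mu^Y)$ is given by $\Pi g(y)=\mathbb E[g(X)\mid Y=y]$. Thus $P_\mu$ is self-adjoint and positive semidefinite.

### 2.3 Diffusion Processes and Functional Inequalities

The forward step of (1) runs a Brownian motion for time $h$. The backward step solves
$$dZ_t=\nabla\log(\mu*\varphi_{h-t})(Z_t)\,dt+dB_t,\qquad Z_0=Y_s,\quad 0\le t\le h \tag{2}$$
(Chen et al., 2022).

We use the following standard facts (see Bakry et al., 2014). If $\nabla^2V\succeq I/c$, then $\nu\propto e^{-V}$ satisfies the LSI and the Poincaré inequality with constant $c$. Also $\int e^{s(g-\int g\,d\nu)}d\nu\le e^{cs^2/2}$ for every 1-Lipschitz $g$. For regular $\nu$, these facts apply to $\nu(\cdot\mid y)$ with $c=h$, and the Hessian of $-\log(\nu*\varphi_s)$ lies between $I/(1+s)$ and $L'I$.

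**Lemma 1 (Known results).**

(a) (Chen et al., 2022.) If $\nu$ satisfies the LSI with constant $c$, then $H_{\nu^Y}(\mu^Y)\le H_\nu(\mu)/(1+h/c)$.

(b) (Chen et al., 2022.) If $\nu$ has Poincaré constant $c$, then $\mathrm{Var}_\nu(g)\le(1+c/h)\,\mathbb E\,\mathrm{Var}(g(X)\mid Y)$, where $X\sim\nu$ and $Y\sim\mathcal N(X,hI)$.

(c) (Bobkov and Götze, 1999, Theorem 2.1.) If $\nu$ satisfies the LSI with constant $c$, $u$ is locally Lipschitz, and $cS^2\le1$, then
$$\log\int e^{u-\int u\,d\nu}d\nu\le cS^2\log\int e^{\|\nabla u\|^2/S^2}d\nu .$$

(d) (Brigati and Pedrotti, 2024.) If $\nu$ is regular and $U$ is $G$-Lipschitz, then the density proportional to $e^{-U}\nu$ satisfies the LSI with constant $e^{G^2+4G}$.

## 3 Multi-particle Proximal Sampling on Closed Loops

Let $\Theta$ be the bound on the problem parameters defined in Section 4. By enlarging it, we may assume that it exceeds a large absolute constant. Set
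$$h=\Theta^{-10},\qquad r=1+\big\lceil(2/h)\log(20d/h)\big\rceil,\qquad n=2r. \tag{3}$$
The total diffusion time $hn$ is $O(\log\Theta)$.

### 3.1 The Loop Density

A *loop* is a point $z=(x_0,y_0,\dots,x_{n-1},y_{n-1})\in\mathbb R^{2nd}$, with the convention $x_n=x_0$. We multiply the transition densities of (1) around the loop:
$$\Lambda_\mu(z)=\prod_{s=0}^{n-1}\varphi_h(y_s-x_s)\,\mu(x_{s+1}\mid y_s),\qquad \sigma_\mu=\frac{\Lambda_\mu}{\int\Lambda_\mu}. \tag{4}$$
For the target, this is
$$\Lambda_\pi(z)=\prod_{s=0}^{n-1}\frac{e^{-f(x_s)}\,\varphi_h(y_s-x_s)\,\varphi_h(y_s-x_{s+1})}{(e^{-f}*\varphi_h)(y_s)} .$$
An open stationary trajectory has one more factor of $e^{-f}$ in the numerator than in the denominator. A loop has equally many. Multiplying $e^{-f}$ by a constant on a well therefore leaves the density of loops inside that well almost unchanged. This cancellation makes improbable regions accessible.

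### 3.2 Ladders and Walks

We need a way to produce a first typical loop. The *ladder* of a particle $x$ consists of the *rungs*
$$e_t(x')=\exp\big(\langle b_t,x'\rangle-t\|x'\|^2/2\big),\qquad b_t=tx+B_t,\qquad t\in\{0,\Delta,2\Delta,\dots,T\},$$
where $B$ is a fresh Brownian motion. If $\|b_t\|>\Theta^2(1+t)$ at some rung, we discard $b$ and use $b\equiv0$.

Write $\mu^{[t]}\propto\mu e_t$ for the posterior of $\mu$ at noise variance $1/t$. The ladder leads from $\mu^{[0]}=\mu$ toward the Gaussian $\gamma=\mathcal N(b_T/T,I/T)$. The loop law $\sigma_\gamma$ is an explicit Gaussian on $\mathbb R^{2nd}$.

We move through a density using a Metropolis chain with an extra state $\circ$. Let $p\ge0$ be integrable on $\mathbb R^D$ and let $q$ be a probability density. The procedure $\mathrm{Walk}(p,q)$ starts at $\circ$. Each step makes one of the following moves, with probability $1/2$ each.

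- *Local move.* From $z$, propose $z'\sim\mathcal N(z,2\tau I)$ and accept with probability $\min(1,p(z')/p(z))$. From $\circ$, stay.
- *Exchange move.* From $\circ$, propose $z\sim q$ and accept with probability $\min(1,p(z)/q(z))$. From $z$, go to $\circ$ with probability $\min(1,q(z)/p(z))$.

It returns its state after an independent number $k\ge0$ of steps, chosen with probability $\lambda(1-\lambda)^k$.

### 3.3 Algorithm and Complexity

Let $\mathcal B$ be the set of loops whose $2n$ points all have norm at most $\Theta^3$. The remaining parameters are fixed in Appendix A.

> **Algorithm 1: Closed-Loop Proximal Sampler**
>
> **Step 0 (burn-in, skipped if a starting law $\rho_0$ is supplied).** Let $\rho_0$ be the law of (1) for $\pi$, started from $\mathcal N(0,I/(4\Theta))$ and stopped at a uniform time in $\{0,\dots,k_0-1\}$.
>
> **Step 1 (exploration).** Draw $N_0$ particles from $\rho_0$ and build their ladders. Index the rungs by $\ell$ and the terminal Gaussians by $i$. Set
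> $$p=\mathbf 1_{\mathcal B}\sum_\ell\Lambda_{\pi^{[\ell]}},\qquad q=\frac1{N_0}\sum_i\sigma_{\gamma_i}.$$
> Let $\rho_1$ be the law of the point $x_0$ of the loop returned by $\mathrm{Walk}(p,q)$. Use the origin if the walk returns $\circ$.
>
> **Step 2 (reweighting).** Draw $N_1$ particles from $\rho_1$ and build new ladders. Set $p_\ell=e^{f(0)-f}e_\ell$, $c_\ell=e^{\beta}$ and $q=N_1^{-1}\sum_i\gamma_i$. Repeat the following.
>
> 1. Draw a batch from $\mathrm{Walk}(\sum_\ell c_\ell p_\ell,q)$. Give each point $x$ the label $\ell$ with probability proportional to $c_\ell p_\ell(x)$, and give $\circ$ its own label.
> 2. If the most frequent label $\ell$ is more than four times as frequent as $\circ$, halve $c_\ell$. Otherwise stop repeating.
>
> **Output.** Fix one rung with $t=0$. Draw labeled points until that label appears, and return the point.

Every operation uses only values of $f$. Indeed,
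$$\pi^{[t]}(x\mid y)=\frac{e^{-f(x)}\varphi_{\bar h}(x-\bar y)}{\mathbb E\,e^{-f(\bar y+\sqrt{\bar h}\,\xi)}},\qquad \bar y=\frac{y+hb_t}{1+ht},\quad\bar h=\frac h{1+ht},\quad\xi\sim\mathcal N(0,I). \tag{5}$$
In Step 1, we estimate the denominator by an average over $M$ Gaussian points. In Step 0, we perform the backward step by resampling one of $M$ such points with weights $e^{-f}$. A cap on the total work makes the budget deterministic.

## 4 Theoretical Analysis

We scale space so that the strong convexity constant is one. Proofs are in Appendix A.

**Assumption 1 (Mixture).** We have $\pi=\sum_{j=1}^mw_jπ_j$, where $w_j\ge0$ and $\pi_j\propto e^{-V_j-U_j}$. Each $V_j\in C^2$ satisfies $I\preceq\nabla^2V_j\preceq LI$ and has a minimizer of norm at most $R$. Each $U_j$ is $G$-Lipschitz. We write $\nu_j\propto e^{-V_j}$.

**Assumption 2 (Connection with bounded slope).** There is a set $\mathcal I\subseteq\{1,\dots,m\}$ with $\sum_{j\notin\mathcal I}w_j\le\varepsilon/8$ such that $S_\pi(\nu_j)\le G$ for all $j\in\mathcal I$. The graph on $\mathcal I$ with an edge whenever $\mathrm{ov}(\nu_i,\nu_j)\ge\alpha$ is connected.

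Here $\varepsilon,\alpha\in(0,1)$. Weights may be zero, so the list can include densities that serve only to connect the others. The main difficulties are already present when $U_j=0$. Put
$$\Gamma=1+G^2\log(e/\alpha),\qquad\Theta\ge\max\{2,d,m,L,R,1/\varepsilon,\Gamma\}.$$
The algorithm receives $f$ and the numbers $d,\varepsilon,G,\alpha,\Theta$. It does not receive the decomposition.

The first lemma describes the loops of one regular density. Their law need not be log-concave.

**Lemma 2 (Loops of a regular density).** Let $\nu$ be regular.

(a) We have $1\le\int\Lambda_\nu\le2$, and the $x_0$-marginal of $\sigma_\nu$ is at least $\nu/2$.

(b) The law $\sigma_\nu$ has Poincaré constant at most $n^2$.

(c) If $\nu'$ is regular and $\mathrm{TV}(\nu,\nu')\le\delta:=10^{-4}n^{-2}$, then $\mathrm{ov}(\sigma_\nu,\sigma_{\nu'})\ge1/4$.

The next two lemmas bound loop densities from above and below. Neither involves the mixture weights.

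**Lemma 3 (Total mass).** Let $\mu$ be a mixture of $m$ densities, each proportional to $e^{-U}\nu$ for some regular $\nu$ and $G$-Lipschitz $U$. Then $\int\Lambda_\mu\le2m\,e^{2G^2hn}$.

**Lemma 4 (Comparison).** Let $\nu$ be regular. Let $\mu$ be a positive, locally Lipschitz density with $S_\mu(\nu)\le S$ and $hS^2\le1$. For every $\kappa>0$,
$$\Lambda_\mu\ge\exp\big(-2\kappa-4S^2(hn+8\kappa)\big)\,\sigma_\nu$$
outside a set of $\sigma_\nu$-measure at most $4(e^{-\kappa}+ne^{-8/h})^{1/2}$.

For bounded $G$, these lemmas show that each $\nu_j$ with $j\in\mathcal I$ accounts for an inverse-polynomial share of all loops. They also give a route between these shares that local moves can follow.

**Proposition 1 (Exploration).** Let Assumptions 1 and 2 hold, and let $\rho_0$ $\Theta^{O(\Gamma)}$-cover $\nu_i$ for some $i\in\mathcal I$. Run Step 1 with exact values of $p$. With probability at least $1-e^{-\Theta}$ over the ladders, $\rho_1$ $\Theta^{O(\Gamma)}$-covers $\nu_j$ for every $j\in\mathcal I$, however small $w_j$ is. One draw takes $\Theta^{O(\Gamma)}$ steps in expectation.

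Step 2 then restores the correct weights.

**Theorem 1 (Main result).** Let Assumptions 1 and 2 hold. Suppose that either

(a) $\mathcal I=\{1,\dots,m\}$, or

(b) we can draw from a law $\rho_0$ that $\Theta$-covers $\nu_i$ for some $i\in\mathcal I$.

Then Algorithm 1 returns a point whose law is within $\varepsilon$ of $\pi$ in total variation. It uses at most $\Theta^{C\Gamma}$ evaluations of $f$, random draws and arithmetic operations, where $C$ is an absolute constant.

The squared slope cannot be removed from the exponent.

**Theorem 2 (Lower bound).** There are absolute constants $c,G_0>0$ such that the following holds for $G\ge G_0$ and $d\ge G^2$. Consider the targets satisfying Assumptions 1 and 2 with $\mathcal I=\{1,\dots,m\}$, $\alpha=1/2$, $L=4$, $U_j=0$ and $m,R\le G$. An algorithm with total variation error at most $1/4$ on all of them must make at least $e^{cG^2}$ queries in the worst case, even if queries also return gradients.

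When $f$ is also $L$-smooth, the slope can be replaced by relative Fisher information. In that case $\|\nabla\log(\nu_j/\pi)\|$ is $2L$-Lipschitz, and Gaussian concentration gives
$$S_\pi(\nu_j)^2\le4J_\pi(\nu_j)+32L^2 .$$
For fixed $L$ and $\alpha$, the cost is therefore $\Theta^{O(1+\max_{j\in\mathcal I}J_\pi(\nu_j))}$ when $U_j=0$. The barrier height $\max_jH_\pi(\nu_j)$ does not enter the exponent.

## 5 Examples

The slope condition follows from conditions on pairs of components.

**Proposition 2 (Chains of components).** Let Assumption 1 hold with $U_j=0$ and positive weights. Suppose that, for constants $a,b,g>0$ and all indices,
$$|\log(w_{j+1}/w_j)|\le g,\qquad J_{\pi_j}(\pi_i)\le b^2(i-j)^2,\qquad\mathrm{ov}(\pi_i,\pi_j)\le2e^{-a(i-j)^2}.$$
Then Assumption 2 holds with $\mathcal I=\{1,\dots,m\}$, $\alpha=\frac12e^{-b^2/2}$ and a $G$ depending only on $a,b,g,L$. For fixed values of these four constants, sampling takes polynomial time.

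### 5.1 A Barrier of Height Proportional to the Dimension

Take $m=d$ and $w_j\propto e^{-\min(j,d+1-j)}$. Under $\pi_j$, let the first coordinate be $\mathcal N(j,1)$, and let the others be independent $\mathcal N(0,(1+j/d)^{-1})$. Proposition 2 applies with $a=1/8$, $b^2=2$, $g=1$ and $L=2$. The components are not translates of one another.

On this target, the ideal proximal sampler with any step size $h\le d$, started from $\pi_1$, needs $e^{\Omega(d)}$ iterations. To see this, note that the slab $|x_1-(d+1)/2|\le d/8$ has mass $e^{-\Omega(d)}$. At stationarity, an iteration moves $x_1$ by more than $d/8$ with probability at most $4e^{-d^2/(512h)}$. Since $\pi_1\le O(1)\pi$, each iteration crosses the middle hyperplane with probability $e^{-\Omega(d)}$. Half of the target lies on the other side.

### 5.2 Components with a Common Center

Let $\pi_j=\mathcal N(0,A_j^{-1})$, where $I\preceq A_j\preceq2I$ and $c|i-j|\le\|A_i-A_j\|_F\le|i-j|$. The Gaussian formulas give $J_{\pi_j}(\pi_i)\le(i-j)^2$ and $\int\sqrt{\pi_i\pi_j}\le e^{-c^2(i-j)^2/144}$. Proposition 2 therefore applies to any weights with bounded consecutive ratios. All means coincide here, and progress along the chain is a nonlinear function of $x$.

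Both examples are Gaussian only to keep the calculations short. Proposition 2 assumes no parametric form.

## 6 Connections to Other Sampling Methods

Ge et al. (2018) give a polynomial bound for simulated tempering on mixtures of translates. They need no connection between the components, so their result and ours are incomparable. Theorem 2 adapts their idea of hiding a mode in a random direction. Son (2026) obtains annealing bounds that are polynomial in the inverse temperature, with constants depending on the dimension and the potential. Chen et al. (2026) bound the spectral gap of an ideal noising and denoising kernel on mixtures. That kernel requires scores at large noise levels.

Umbrella sampling and adaptive biasing have guarantees once a reaction coordinate is supplied (Lelièvre et al., 2008; Dinner et al., 2020). Our densities $\nu_j$ play the role of umbrella windows, but they only have to exist. Birth–death dynamics has barrier-independent asymptotic rates in the mean-field limit (Lu et al., 2019), and its particle version estimates a density in the full space.

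Several ideas used here come from earlier work. Biroli and Kurchan (2001) count metastable states through periodic trajectories and the trace of the evolution operator. Mandelli et al. (2020) sample trajectories as polymers, with a metadynamics bias. Representing a loop by its driving noise follows the Nicolai map (Nicolai, 1980) and circular coupling (Neal, 2017). The comparison in Lemma 3 is related to the eigenvalue bound for mixtures in Koehler et al. (2025). The ladders are stochastic localization paths (Eldan, 2013), and the extra state is due to Brockwell and Kadane (2005).

We do not claim Steps 0 and 2 as contributions. Step 0 is a form of conditional mixing (Cheng et al., 2023). Step 2 combines histogram balancing (Wang and Landau, 2001) with Gaussian tilts similar to those of Lee and Santana-Gijzen (2025). We prove the versions that we need.

## 7 Conclusion

Closing a proximal trajectory into a loop gives a particle interaction that crosses high barriers in high dimension. For mixtures satisfying Assumptions 1 and 2 with bounded slope and constant overlap, the resulting zeroth-order sampler runs in polynomial time.

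We do not know whether $\Theta^{O(1+G^2)}$ can be improved to $\mathrm{poly}(\Theta)\,e^{O(G^2)}$. One source of the gap is that a loop must last for time of order $\log d$ to forget its starting point. Our assumptions also exclude hard constraints, and we have not tested the method numerically.

## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- G. Biroli, J. Kurchan. Metastable states in glassy systems. *Phys. Rev. E*, 2001.
- S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205, 2024.
- A. Brockwell, J. Kadane. Identification of regeneration times in MCMC simulation, with application to adaptive schemes. *J. Comput. Graph. Statist.*, 2005.
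- H. Chen, S. Liu, J. Yang. Markov chain Monte Carlo with diffusion paths. arXiv:2607.11631, 2026.
- Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- X. Cheng, B. Wang, J. Zhang, Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. *NeurIPS*, 2023.
- A. Dinner, E. Thiede, B. Van Koten, J. Weare. Stratification as a general variance reduction method for Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.*, 2020.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793, 2018.
- F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.
- A. Laio, M. Parrinello. Escaping free-energy minima. *PNAS*, 2002.
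- H. Lee, M. Santana-Gijzen. Sampling from multimodal distributions with warm starts. arXiv:2512.17977, 2025.
- Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- T. Lelièvre, M. Rousset, G. Stoltz. Long-time convergence of an adaptive biasing force method. *Nonlinearity*, 2008.
- Y. Lu, J. Lu, J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.
- D. Mandelli, B. Hirshberg, M. Parrinello. Metadynamics of paths. *Phys. Rev. Lett.*, 2020.
- R. Neal. Circularly-coupled Markov chain sampling. arXiv:1711.04399, 2017.
- H. Nicolai. On a new characterization of scalar supersymmetric theories. *Phys. Lett. B*, 1980.
- S. Son. Rapid convergence of Langevin AIS for multimodal distributions on $\mathbb R^d$. arXiv:2610.24567, 2026.
- H. Takagi, A. Nitanda. Alternating diffusion for proximal sampling with zeroth order queries. *ICLR*, 2026.
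- G. Torrie, J. Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.*, 1977.
- F. Wang, D. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.*, 2001.

## Appendix A Proofs and Technical Details

All constants in $O(\cdot)$ are absolute. Since $\Gamma\le\Theta$, we have $\Theta^{O(\Gamma)}\le e^{O(\Theta\log\Theta)}$. In Sections A.1–A.3, $\mathbb E$ and $\mathbb P$ refer to the stationary chain (1) for $\nu$ unless stated otherwise.

### A.1 Loops of a Regular Density

**Contraction.** Drive $n$ forward and backward steps for $\nu$ by one Brownian path $\omega$ on $[0,2hn]$, using (2). The drift is Lipschitz, so the equation has a unique solution for every continuous $\omega$.

At remaining time $s$ in a backward step, the drift is the negative gradient of a $(1+s)^{-1}$-strongly convex function. Each iteration therefore contracts the distance between two solutions with the same $\omega$ by the factor
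$$\exp\Big(-\int_0^h\frac{ds}{1+s}\Big)=\frac1{1+h}.$$
By (3), the factor over $r-1$ iterations is $\theta=(1+h)^{-(r-1)}\le h/(20d)$.

**From open paths to loops.** Let $k(x,x')$ be the density of $P_\nu^r(x,\cdot)$ with respect to $\nu$. It is symmetric.

The functional $(\mu,\mu')\mapsto\int(\mu/\mu')^3d\mu'$ is jointly convex and does not increase under Markov kernels. On the pair $\mathcal N(a,hI),\mathcal N(a',hI)$ it equals $e^{3\|a-a'\|^2/h}$. Couple $r-1$ iterations from $x$ and from $X'\sim\nu$ by common noise, and apply this formula to the next forward step. Integrating over $x$ gives, for independent $X,X'\sim\nu$,
$$\iint k^3\,d\nu\,d\nu\le\mathbb E\,e^{3\theta^2\|X-X'\|^2/h}\le(1-12\theta^2/h)^{-d/2}\le2 .$$
The middle inequality uses $e^{s\|v\|^2}=\mathbb E_\xi e^{\sqrt{2s}\langle\xi,v\rangle}$ and Gaussian concentration for $\nu$.

Let $F\ge0$ depend only on the half loop $(x_0,y_0,\dots,y_{r-1},x_r)$. Integrating out the other half and applying Cauchy–Schwarz yields
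$$\int F\Lambda_\nu=\mathbb E[F\,k(X_r,X_0)]\le(2\,\mathbb EF^2)^{1/2}, \tag{6}$$
because $\mathbb E\,k(X_r,X_0)^2=\iint k^3d\nu\,d\nu$. By cyclic symmetry, the same bound holds for the other half.

*Proof of Lemma 2(a).* Taking $F=1$ in (6) gives the upper bound on the mass. The $x_0$-marginal of $\Lambda_\nu$ is $\nu(x)\int k(x,x')^2d\nu(x')$, which is at least $\nu(x)$. The remaining claims follow. In particular, $\sigma_\nu\le\Lambda_\nu$. ∎

*Proof of Lemma 2(b).* For a starting point $x$, write $z(x,\omega)=(x,Y_0,X_1,\dots,Y_{n-1})$ and $\Phi_\omega(x)=X_n$. The map $\Phi_\omega$ is $\theta$-Lipschitz, so it has a unique fixed point $x^*(\omega)$. Let $\sigma^*$ be the law of $z(x^*(\omega),\omega)$.

We first compare $\sigma^*$ with $\Lambda_\nu$. For continuous, compactly supported $F\ge0$, continuity of the transition densities gives
$$\int F\Lambda_\nu=\lim_{s\downarrow0}\mathbb E_\omega\int F(z(x,\omega))\,\varphi_s(x-\Phi_\omega(x))\,dx .$$
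For fixed $\omega$, the map $x\mapsto x-\Phi_\omega(x)$ is a bi-Lipschitz bijection of $\mathbb R^d$. Its Jacobian determinant lies in $[(1-\theta)^d,(1+\theta)^d]$ almost everywhere. Changing variables and using bounded convergence, we obtain
$$(1+\theta)^{-d}\sigma^*\le\Lambda_\nu\le(1-\theta)^{-d}\sigma^*. \tag{7}$$
The ratio of the two constants is at most $2$.

Next, replace $\omega$ by $\omega+v$, where $v$ is absolutely continuous and $v(0)=0$. Put $a=\int\|\dot v\|\le\sqrt{2hn}\,\|\dot v\|_{L^2}$. The drift never increases distances, so a solution with a fixed starting point moves by at most $a$. The fixed point thus moves by at most $a/(1-\theta)\le2a$, and each of the $2n$ points of its loop moves by at most $3a$.

Hence $\omega\mapsto z(x^*(\omega),\omega)$ is Lipschitz in the Cameron–Martin norm, with squared constant $36hn^2$. The Gaussian Poincaré inequality shows that $\sigma^*$ has Poincaré constant at most $36hn^2$. By (7) and the Holley–Stroock perturbation principle, the constant of $\sigma_\nu$ is at most $72hn^2\le n^2$. ∎

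*Proof of Lemma 2(c).* The joint laws of $(X,Y)$ under $\nu$ and $\nu'$ are within $\delta$ in total variation, and so are the laws of $Y$. Thus $\mathbb E\,\mathrm{TV}(\nu(\cdot\mid Y),\nu'(\cdot\mid Y))\le2\delta$. It follows that
$$\mathbb P\Big(\nu'(X_{s+1}\mid Y_s)<\big(1-\tfrac1{4n}\big)\nu(X_{s+1}\mid Y_s)\Big)\le8n\delta .$$
Apply a union bound and (6) to each half. The loops on which this event occurs for some $s$ have $\sigma_\nu$-measure at most $2(8n^2\delta)^{1/2}<0.06$. On all other loops, $\Lambda_{\nu'}\ge\frac34\Lambda_\nu$, so $\sigma_{\nu'}\ge\frac38\sigma_\nu$. The overlap is at least $\frac38\cdot0.94>\frac14$. ∎

### A.2 Total Mass

*Proof of Lemma 3.* First let $\mu\propto e^{-U}\nu$ be a single component. Then $\Lambda_\mu=F_1F_2\Lambda_\nu$, where $F_1$ and $F_2$ are the products of $e^{-U(x_{s+1})}/\mathbb E[e^{-U}\mid y_s]$ over the two halves.

By Jensen's inequality and concentration for $\nu(\cdot\mid y)$, each factor has conditional fourth moment at most $e^{8hG^2}$. Cauchy–Schwarz, cyclic symmetry and (6) give
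$$\int\Lambda_\mu\le\int F_1^2\Lambda_\nu\le\big(2e^{8hrG^2}\big)^{1/2}\le2e^{2G^2hn}. \tag{8}$$

For any positive density $\mu$, reversibility gives $\int\Lambda_\mu=\|P_\mu^r\|_{\mathrm{HS}}^2=\mathrm{tr}\,P_\mu^n$. In particular, (8) shows that the operator of each component is compact.

Now let $\mu=\sum_jw_j\mu_j$, and let $J$ be the label of the component from which $X\sim\mu$ is drawn. Conditional Jensen gives
$$\langle g,P_\mu g\rangle_\mu=\mathbb E\big[\mathbb E[g(X)\mid Y]^2\big]\le\mathbb E\big[\mathbb E[g(X)\mid Y,J]^2\big]=\sum_jw_j\langle g,P_{\mu_j}g\rangle_{\mu_j}.$$
The map $g\mapsto(g,\dots,g)$ is an isometry from $L^2(\mu)$ into $\bigoplus_{w_j>0}L^2(w_j\mu_j)$. By the min–max principle, $P_\mu$ is compact and its ordered eigenvalues are at most those of $\bigoplus_jP_{\mu_j}$. Therefore $\mathrm{tr}\,P_\mu^n\le\sum_j\mathrm{tr}\,P_{\mu_j}^n$, and (8) completes the proof. ∎

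### A.3 Comparison of Loop Densities

*Proof of Lemma 4.* Put $u=\log(\mu/\nu)$ and
$$D_s=\log\frac{\nu(X_{s+1}\mid Y_s)}{\mu(X_{s+1}\mid Y_s)}=\log\mathbb E[e^u\mid Y_s]-u(X_{s+1}).$$
On a loop, the sum of these $n$ terms is $\log(\Lambda_\nu/\Lambda_\mu)$.

Let $W(y)=\log\mathbb E[e^{\|\nabla u\|^2/S^2}\mid Y=y]$. Then $W\ge0$ and $\int e^Wd\nu^Y\le e$. Applying Lemma 1(c) to $u$ and $-u$ under $\nu(\cdot\mid Y_s)$ gives
$$\mathbb E[e^{D_s}\mid Y_s]=\mathbb E[e^u\mid Y_s]\,\mathbb E[e^{-u}\mid Y_s]\le e^{2hS^2W(Y_s)} .$$
By the Markov property, $\exp\sum_{s<r}(D_s-2hS^2W(Y_s))$ has mean at most one. So, except with probability $e^{-\kappa}$,
$$\sum_{s<r}D_s\le\kappa+2S^2h\sum_{s<r}W(Y_s). \tag{9}$$

To bound the last sum, let $a=h/8$ and $\bar W=\min(W,1/a)$. Take $g\in L^2(\nu)$ and $v=\Pi g$. We have $\nabla v(y)=\mathrm{Cov}(g(X),X\mid y)/h$ and $\mathrm{Cov}(X\mid y)\preceq hI$. Hence
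$$h\int\|\nabla v\|^2d\nu^Y\le\mathbb E\,\mathrm{Var}(g(X)\mid Y)=\|g\|^2-\|v\|^2 .$$
The variational formula for entropy and the LSI for $\nu^Y$ give
$$\int v^2\bar W\,d\nu^Y\le\mathrm{Ent}_{\nu^Y}(v^2)+\|v\|^2\le2(1+h)\int\|\nabla v\|^2d\nu^Y+\|v\|^2 .$$
Since $e^{a\bar W}\le1+2a\bar W$ and $4a(1+h)\le h$, these two bounds imply
$$\int v^2e^{a\bar W}d\nu^Y\le(1+2a)\|v\|^2+\|g\|^2-\|v\|^2\le(1+2a)\|g\|^2 .$$
Thus $\Pi^*e^{a\bar W}\Pi$ has norm at most $1+2a$, and
$$\mathbb E\exp\Big(a\sum_{s<r}\bar W(Y_s)\Big)=\big\langle1,(\Pi^*e^{a\bar W}\Pi)^r1\big\rangle\le e^{2ar}.$$
By Markov's inequality, $h\sum_{s<r}\bar W(Y_s)\le hn+8\kappa$ except with probability $e^{-\kappa}$. Also $W(Y_s)=\bar W(Y_s)$ for all $s<r$, except with probability $re^{1-8/h}$.

Together with (9), this shows that $\sum_{s<r}D_s\le\kappa+2S^2(hn+8\kappa)$, except with probability $2(e^{-\kappa}+ne^{-8/h})$. Apply (6) to the indicator of the exceptional event on each half, and use $\sigma_\nu\le\Lambda_\nu$. ∎

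### A.4 Analysis of the Walk

The next lemma does not require the walk to mix. It needs only one well-connected route from $q$ to the density of interest.

**Lemma 5.** Let $\lambda\le1/2$. There is a function $\psi:\mathbb R^D\to[0,1]$ such that, with $A=1+\int\psi p$, the output of $\mathrm{Walk}(p,q)$ has mass $1/A$ at $\circ$ and density $\psi p/A$ elsewhere.

Suppose further that $Q\ge\max(D,36)$, $\tau=Q^{-4}$, $K\ge1$ and $2\lambda AK\le Q^{-20}$. Let $\sigma_0,\dots,\sigma_k$, with $k<Q$, be densities with Poincaré constants at most $Q$ such that:

(i) $\mathrm{ov}(Kq,\sigma_0)\ge1/4$, and $\mathrm{ov}(\sigma_i,\sigma_{i+1})\ge1/4$ for $i<k$;

(ii) for each $i$, there is a set $E_i$ with $\sigma_i(E_i^c)\le Q^{-20}$, on which $p\ge\sigma_i/K$, and within distance one of which $\|\nabla\log\sigma_i\|\le Q$.

Then $\int(1-\psi)\,d\sigma_k\le1/Q$.

*Proof.* The transition kernel $\mathsf K$ is reversible for the measure $\delta_\circ+p\,dz$. Let $\psi(z)=\mathbb E_z(1-\lambda)^H$, where $H$ is the hitting time of $\circ$. Thus $\psi(\circ)=1$. Set $\psi=0$ where $p=0$.

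By reversibility, the output has density $\lambda\sum_l(1-\lambda)^l\mathsf K^l(z,\{\circ\})$ with respect to $\delta_\circ+p\,dz$. By the strong Markov property, this density is proportional to $\psi$, so it equals $\psi/A$. This proves the first claim and gives $\psi=\lambda A\mathbf 1_\circ+(1-\lambda)\mathsf K\psi$.

Taking the inner product with $\psi$ shows that $(1-\lambda)\langle\psi,(I-\mathsf K)\psi\rangle\le\lambda A$. With $\eta=Q^{-20}$, we obtain
$$\frac14\iint\min(p(z),p(z'))\,\varphi_{2\tau}(z-z')\,(\psi(z)-\psi(z'))^2+\frac12\int\min(p,q)(1-\psi)^2\le\frac\eta K. \tag{10}$$

Fix $i$. Let $(Z,Y,Z')$ be one stationary proximal iteration for $\sigma_i$ with step size $\tau$. Except with probability $4\eta$, both $Z$ and $Z'$ lie in $E_i$ and within distance $1/Q$ of $Y$. On this event, (ii) gives
$$(\sigma_i*\varphi_\tau)(Y)\ge e^{-2}(1-\eta)\max(\sigma_i(Z),\sigma_i(Z'))\ge\tfrac18\max(\sigma_i(Z),\sigma_i(Z')).$$
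The joint density there is therefore at most $8K\min(p(z),p(z'))\varphi_\tau(z-y)\varphi_\tau(z'-y)$. By (10),
$$\mathbb E(\psi(Z)-\psi(Z'))^2\le4\eta+32\eta .$$
Lemma 1(b) now gives $\mathrm{Var}_{\sigma_i}(\psi)\le18(1+Q^5)\eta\le Q^{-14}$.

Write $a_i=\int\psi\,d\sigma_i$, so that $\int|\psi-a_i|\,d\sigma_i\le Q^{-7}$. Integrating against $\min(\sigma_i,\sigma_{i+1})$ yields $|a_i-a_{i+1}|\le8Q^{-7}$. By (ii), Cauchy–Schwarz and (10),
$$\int\min(Kq,\sigma_0)(1-\psi)\le\eta+(2\eta)^{1/2}\le Q^{-7}.$$
Hence $1-a_0\le8Q^{-7}$. Summing gives $1-a_k\le8Q^{-6}\le1/Q$. ∎

### A.5 Analysis of the Ladders

Take $T=\lceil3\Theta^6/\delta^2\rceil$, and let $1/\Delta$ be a sufficiently large integer of size $\Theta^{O(1)}$.

Call a regular density *tame* if $L'\le T+\Theta$ and its mode has norm at most $2\Theta^2$. The bound on $b_t$ makes every $\nu_j^{[t]}$ and every $\gamma$ tame. For tame $\nu$, both $\nu$ and $\nu^Y$ give mass at most $e^{-\Theta^5}$ to $\{\|x\|>\Theta^3\}$. Their log-gradients are $\Theta^{O(1)}$ on $\{\|x\|\le\Theta^3+1\}$.

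**Lemma 6.** Let $j\in\mathcal I$ and $\nu=\nu_j$. With probability at least $7/8$, the ladder of a particle $x\sim\nu$ is *good for $j$*, in the following sense.

(a) Consecutive members of $\nu^{[0]},\nu^{[\Delta]},\dots,\nu^{[T]},\gamma$ are within $\delta$ in total variation.

(b) At every rung, $S_{\pi^{[t]}}(\nu^{[t]})\le3G$.

(c) At every rung, $w_j\int(\nu^{[t]}/\pi^{[t]})\,d\nu^{[t]}\le2500e^{G^2}$.

If $\rho$ $K$-covers $\nu$, then the ladder of $x\sim\rho$ is good for $j$ with probability at least $1/(8K)$.

*Proof.* Concentration of $U_j$ under $\nu_j$ gives
$$\int\nu_j^2/\pi_j\le e^{G^2},\qquad\int\pi_j^2/\nu_j\le e^{2G^2}. \tag{11}$$

Consider the path $b$ before the discarding rule is applied. By Gaussian tail bounds, with probability at least $49/50$ it is retained and all its increments between rungs have norm at most $\Delta^{1/3}$.

The density $\nu^{[t]}$ is the conditional law of $x$ given $(b_s)_{s\le t}$. Thus $\int g\,d\nu^{[t]}$ is a martingale for each integrable $g$. The ratio $\int e_t\,d\pi/\int e_t\,d\nu$ is a likelihood ratio for $(b_s)_{s\le t}$, and hence is a martingale of mean one.

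Apply Doob's maximal inequality to this ratio and to the martingales for
$$g(x')=\|x'\|^2,\qquad g=e^{\|\nabla\log(\nu/\pi)\|^2/G^2},\qquad g=\nu/\pi_j .$$
Except with probability $4/50$, all four stay below $50$ times their means. The total failure probability is at most $1/10$.

For (b), tilting does not change $\nabla\log(\nu/\pi)$. The claim follows from $50e\le e^9$ and Jensen's inequality. For (c), use $\nu^{[t]}/\pi^{[t]}\le50\nu/\pi$, the bound $\pi\ge w_j\pi_j$, and (11).

For (a), all second moments are at most $200\Theta^2$. Each $\nu^{[t]}$ therefore has mass at most $\delta/4$ outside the ball of radius $R_1=30\Theta/\sqrt\delta$. On this ball, the log-ratio of consecutive densities has oscillation at most $2R_1\Delta^{1/3}+\Delta R_1^2/2$. This is at most $\delta/4$ by the choice of $\Delta$, so their distance is at most $3\delta/4$. For the last pair, the LSI gives
$$H_{\nu^{[T]}}(\gamma)\le\frac1{2T}\int\|\nabla V_j\|^2d\gamma\le\frac{5\Theta^6}T\le2\delta^2,$$
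and Pinsker's inequality applies.

Finally, let $g(x)$ be the probability that the ladder of $x$ is good. Then
$$K\int g\,d\rho\ge\mathrm{ov}(K\rho,\nu)-\int(1-g)\,d\nu\ge1/8 .$$
This proves the last claim. ∎

### A.6 Exploration

*Proof of Proposition 1.* Suppose that $\rho_0$ $K_0$-covers $\nu_i$, and take $N_0=\lceil8K_0\Theta\rceil$. By Lemma 6, some ladder is good for $i$ with probability at least $1-e^{-\Theta}$. Fix that ladder and any $j\in\mathcal I$.

**Subdividing an edge.** Let $\nu,\nu'$ be adjacent in the overlap graph. For $\vartheta\in[0,1]$, put $\bar\nu_\vartheta=\nu^{1-\vartheta}\nu'^{\,\vartheta}/Z_\vartheta$. This density is tame, and $Z_\vartheta\ge\mathrm{ov}(\nu,\nu')\ge\alpha$. Convexity of the squared norm and Hölder's inequality give
$$\int e^{\|\nabla\log(\bar\nu_\vartheta/\pi)\|^2/G^2}d\bar\nu_\vartheta\le\frac1{Z_\vartheta}\int\Big(\nu e^{\|\nabla\log(\nu/\pi)\|^2/G^2}\Big)^{1-\vartheta}\Big(\nu'e^{\|\nabla\log(\nu'/\pi)\|^2/G^2}\Big)^{\vartheta}\le\frac e\alpha .$$
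By Jensen's inequality, $S_\pi(\bar\nu_\vartheta)^2\le G^2\log(e/\alpha)\le\Gamma$.

The derivative $\partial_\vartheta\log\bar\nu_\vartheta$ is $\log(\nu'/\nu)$ minus its mean. Its variance is at most $16\Theta^6$ by the Poincaré inequality. Hence $\lceil2\Theta^3/\delta\rceil$ equal steps in $\vartheta$ each have total variation length at most $\delta$.

**The route.** List $\nu_i^{[T]},\nu_i^{[T-\Delta]},\dots,\nu_i^{[0]}=\nu_i$, followed by the subdivided edges of a path from $i$ to $j$. This gives $\Theta^{O(1)}$ tame densities, with consecutive members within $\delta$. Each has squared slope at most $9\Gamma\le1/h$ relative to some rung $\pi^{[t]}$ of the ladder. For the subdivided edges, that rung is $\pi^{[0]}=\pi$.

Let $\sigma_0,\dots,\sigma_k$ be their loop laws. Choose $Q=\Theta^{O(1)}$ larger than $2nd$, $n^2$, $64/\varepsilon^2$ and the maximal length of a route. Require also that $Q$ bound $\|\nabla\log\sigma_\nu\|$ within distance one of $\mathcal B$, and $\|\nabla\log\nu\|$ on $\{\|x\|\le\Theta^3+1\}$, for all tame $\nu$. This is possible by (4) and Section A.5. The exponent of $Q$ does not depend on $G$ or $\alpha$. Set $\tau=Q^{-4}$.

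**Applying Lemma 5.** Lemma 2 gives the Poincaré bounds. It also gives condition (i), provided that $K\ge N_0$.

For condition (ii), apply Lemma 4 with $\kappa=50\log Q$. Its exceptional set has measure at most $Q^{-20}/2$. By (6) and tameness, so does $\mathcal B^c$. Since $hn$ and $\kappa$ are $O(\log\Theta)$, condition (ii) holds with $K=\Theta^{O(\Gamma)}$.

Every rung $\pi^{[\ell]}$, including those of ladders that are not good, is a mixture of the densities proportional to $e^{-U_l}\nu_l^{[\ell]}$ for $l\le m$. Lemma 3 therefore gives
$$A\le1+\int p\le1+2mN_0(T/\Delta+1)e^{2G^2hn}=\Theta^{O(\Gamma)}.$$
We can thus fix $\lambda=\Theta^{-O(\Gamma)}$ with $2\lambda AK\le Q^{-20}$. Lemma 5 yields $\int(1-\psi)\,d\sigma_{\nu_j}\le1/Q$.

The output density is at least $\psi\mathbf 1_{E_k}\sigma_{\nu_j}/(KA)$. Taking the $x_0$-marginal and using Lemma 2(a), we get
$$\mathrm{ov}(KA\rho_1,\nu_j)\ge\tfrac12-Q^{-1}-Q^{-20}\ge\tfrac14 .$$
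The expected number of steps is less than $1/\lambda$. ∎

### A.7 Proof of Theorem 1

We first analyze an ideal version, with exact backward steps in Step 0 and exact denominators in Step 1.

**Burn-in.** Assume case (a), and let $\rho^{(k)}$ be the law after $k$ iterations. Assumption 1 gives $\pi(x)\ge\exp(-2\Theta\|x\|^2-O(\Theta^3))$. Hence $\rho^{(0)}\le e^{\Theta^4}\pi$. Since $\pi$ is invariant,
$$\rho^{(k)}\le e^{\Theta^4}\pi\quad\text{for all }k. \tag{12}$$

Write $\rho=\rho^{(k)}$ as $\sum_ja_j\mu_j$, where the $\mu_j$ are probability densities and $a_j\mu_j=\rho\,w_j\pi_j/\pi$. Then
$$H_\pi(\rho)=\sum_ja_j\log(a_j/w_j)+\sum_ja_jH_{\pi_j}(\mu_j).$$
After the forward step, the log-sum inequality bounds $H_{\pi^Y}(\rho^Y)$ by the same expression with $H_{\pi_j^Y}(\mu_j^Y)$ in the last sum. The backward step does not increase the divergence. By Lemma 1(a) and (d),
$$H_\pi(\rho^{(k)})-H_\pi(\rho^{(k+1)})\ge\frac h{h+e^{G^2+4G}}\sum_ja_jH_{\pi_j}(\mu_j).$$

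These decreases sum to at most $\Theta^4$. For a suitable $k_0=\Theta^{O(\Gamma)}$, Pinsker's inequality therefore gives some $k<k_0$ and some $j$ with $a_j\ge1/m$ and $\mathrm{TV}(\mu_j,\pi_j)\le e^{-G^2}/32$.

The set $\{\mu_j<\pi_j/2\}$ has $\pi_j$-measure at most $e^{-G^2}/16$. By (11) and Cauchy–Schwarz, its $\nu_j$-measure is at most $1/4$. By (11) and Markov's inequality, the same holds for $\{\pi_j<e^{-G^2}\nu_j/4\}$. Outside these two sets,
$$\rho_0\ge\mu_j/(k_0m)\ge\nu_j/(8k_0me^{G^2}).$$
Thus $\rho_0$ $\Theta^{O(\Gamma)}$-covers $\nu_j$, and Proposition 1 applies in both cases (a) and (b).

**Balancing the rungs.** Suppose that $\rho_1$ $K_1$-covers every $\nu_j$ with $j\in\mathcal I$, where $K_1=\Theta^{O(\Gamma)}$. Take $N_1=\lceil8K_1\Theta\rceil$. Except with probability $me^{-\Theta}$, each $j\in\mathcal I$ has a good ladder in Step 2.

Let $N$ be the number of rungs, and let $Z_\ell=\int p_\ell=\int e_\ell\,d\pi/\pi(0)$. Assumption 1 gives $|\log\pi(0)|\le\Theta^{O(1)}$. Jensen's inequality and Gaussian concentration bound $\log\int e_\ell\,d\pi$ from below and above. We can therefore choose $\beta=\Theta^{O(1)}$ with $|\log Z_\ell|\le\beta$. Initially $1\le c_\ell Z_\ell\le e^{2\beta}$.

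By Lemma 5, the label $\circ$ has probability $1/A$, and the label $\ell$ has probability $c_\ell\int\psi p_\ell/A\le c_\ell Z_\ell/A$. Put $\zeta=1/(8(N+1))$. By Hoeffding's inequality, batches of size $\Theta^{O(\Gamma)}$ make all frequencies accurate to within $\zeta$ in the first $3\beta N+1$ rounds, except with probability $\varepsilon/16$. Assume that they are accurate. The largest frequency $F$ is at least $8\zeta$.

If $c_\ell$ is halved, then $\ell$ has probability at least $7F/8$ and $\circ$ has probability at most $3F/8$. Thus $c_\ell Z_\ell\ge7/3$ before the halving. It follows that $c_\ell Z_\ell\ge1$ always holds, and that there are at most $3\beta N$ halvings.

When the repetition stops, $\circ$ has probability at least $F/4-\zeta\ge\zeta$. The final weights therefore satisfy
$$p:=\sum_\ell c_\ell p_\ell\ge\pi^{[\ell]}\ \text{ for every }\ell,\qquad A\le8(N+1). \tag{13}$$

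**The output law.** In Step 2, use $Q_1=Qe^{2G^2}$ in place of $Q$, and $\tau=Q_1^{-4}$. Fix $j\in\mathcal I$ with $w_j\ge\varepsilon/(8m)$. Apply Lemma 5 to $\nu_j^{[T]},\dots,\nu_j^{[0]}$ along a good ladder.

These densities have Poincaré constant at most one. Lemma 6(a) gives condition (i) when $K\ge N_1$. For condition (ii), take the set where $\|x\|\le\Theta^3$ and $\pi^{[t]}\ge\nu_j^{[t]}/K$. By Lemma 6(c), its complement has $\nu_j^{[t]}$-measure at most
$$e^{-\Theta^5}+2500e^{G^2}/(w_jK)\le Q_1^{-20}$$
for a suitable $K=\Theta^{O(\Gamma)}$. Fix $\lambda=Q_1^{-20}/(16K(N+1))$ throughout Step 2. Then (13) gives the remaining hypotheses.

Lemma 5 and (11) now yield
$$\int(1-\psi)\,d\pi_j\le e^{G^2}Q_1^{-1/2}\le\varepsilon/8 .$$
All other components have total weight at most $\varepsilon/4$. Hence $\int(1-\psi)\,d\pi\le3\varepsilon/8$.

Conditioned on a label with $t=0$, the returned point has density proportional to $\psi\pi$. This density and $\pi$ both dominate $\psi\pi$, so they are within $3\varepsilon/8$ in total variation. That label has probability at least $1/(2A)$ in each draw.

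The numbers of walks and their expected lengths are $\Theta^{O(\Gamma)}$. We can therefore cap the ideal algorithm at $M_0=\Theta^{O(\Gamma)}$ operations. The probability of reaching the cap or of any failure above is at most $\varepsilon/4$.

**Monte Carlo error.** Step 1 uses (5) only for $\|y\|\le\Theta^3$. By (11), (12) and the tail bound for tame densities, the same holds throughout Step 0, except with probability at most $M_0e^{-\Theta^5/3}$.

For such $y$, we have $\|\bar y\|\le2\Theta^3$ and $\bar h\le\Theta^{-10}$. Assumption 1 gives $\|\nabla f(x)\|\le\Theta(\|x\|+\Theta)+G$ almost everywhere. Therefore
$$\big|f(\bar y+\sqrt{\bar h}\,\xi)-f(\bar y)\big|\le3\|\xi\|/\Theta+\Theta^{-9}\|\xi\|^2 .$$
Since $d\le\Theta$, the weights $e^{-f(\bar y+\sqrt{\bar h}\xi)}$ have relative variance $O(1)$.

A resampled backward step thus has total variation error $O(M^{-1/2})$. Each estimated denominator has relative error at most $M^{-1/4}$, except with probability $O(M^{-1/2})$. When all denominators in a Metropolis step are this accurate, its acceptance probability changes by $O(nM^{-1/4})$.

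For a suitable $M=\Theta^{O(\Gamma)}$, the implemented and ideal algorithms can therefore be coupled to agree except with probability $\varepsilon/4$. The total error is at most $7\varepsilon/8$, and the cost is $\Theta^{O(\Gamma)}$. ∎

### A.8 Proof of Theorem 2

Let $a=\lfloor c_0G\rfloor$ for a small absolute constant $c_0$. Then $a$ is large and $a^2\le d$.

Choose a convex radial $C^2$ function $\varrho$ that vanishes for $\|x\|\le3\sqrt d$. Let its radial derivative rise to $a$ by radius $5\sqrt d$, at rate at most one, and stay constant afterward. Then $0\preceq\nabla^2\varrho\preceq I$ and $\|\nabla\varrho\|\le a$. Also $\varrho(x)\ge a\|x\|/2$ for $\|x\|\ge10\sqrt d$.

Let $\chi$ be a smooth step that equals $0$ below $-a^2/8$ and $1$ above $1-a^2/8$, with first two derivatives bounded by absolute constants. For a unit vector $v$, set
$$s(x)=a\langle v,x\rangle-a^2/2-\varrho(x),\qquad e^{-f_v}=\varphi_1\cdot\big(1+\chi(s)e^s\big).$$

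**The assumptions hold.** We decompose
$$e^{-f_v}=\varphi_1\cdot\big(1-(1-\chi(s))e^s\big)+\varphi_1(\cdot-av)\,e^{-\varrho}.$$
The function $(1-\chi(s))e^s$ and its first two derivatives in $x$ are $O(a^2e^{-a^2/8})$. Both terms therefore have potentials with Hessians between $I/2$ and $2I$. As $a\to\infty$, they are within $o(1)$ in $L^1$ of $\mathcal N(0,I)$ and $\mathcal N(av,I)$, uniformly in $d\ge a^2$.

Add the components $\mathcal N(kv,I)$ for $k=0,\dots,a$, with weight zero. Consecutive overlaps exceed $1/2$. The target and every component have score $-x+O(a)$, uniformly in $x$, so all slopes are $O(a)$. After rescaling $x$ by $\sqrt2$, the assumptions hold with the stated parameters, provided that $c_0$ is small enough.

**The second mode is hard to find.** Outside $E_v=\{s\ge-a^2/8\}$, the values and gradients of $f_v$ agree with those of $-\log\varphi_1$. The target gives $E_v$ mass at least $0.49$.

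If $x\in E_v$, then $\langle v,x/\|x\|\rangle\ge3a/(80\sqrt d)$. This follows from $\varrho\ge0$ when $\|x\|\le10\sqrt d$, and from $\varrho\ge a\|x\|/2$ otherwise. For uniformly random $v$, a fixed point therefore lies in $E_v$ with probability at most $e^{-a^2/1500}$.

Run a $k$-query algorithm against $-\log\varphi_1$, so that its queries and output are independent of $v$. Except with probability $(k+1)e^{-a^2/1500}$, they all avoid $E_v$. In that case its run against $f_v$ is identical. For some $v$, the output thus lies in $E_v$ with probability at most $(k+1)e^{-a^2/1500}$. An error of at most $1/4$ forces $k+1\ge0.24\,e^{a^2/1500}$. ∎

### A.9 Proof of Proposition 2

The LSI gives $H_{\pi_{j+1}}(\pi_j)\le b^2/2$. The Bretagnolle–Huber inequality then gives $\mathrm{ov}(\pi_j,\pi_{j+1})\ge\frac12e^{-b^2/2}$.

Fix $i$. Put $r_j=w_j\pi_j/\pi$ and $D_j=\|\nabla V_j-\nabla V_i\|$. Then $\|\nabla\log(\pi_i/\pi)\|\le\sum_jr_jD_j$. Since $\pi_ir_j\le\min(\pi_i,w_j\pi_j/w_i)$,
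$$\int r_j^2\,d\pi_i\le\int r_j\,d\pi_i\le2e^{g|i-j|-a(i-j)^2}.$$

The function $D_j$ is $L$-Lipschitz, with mean at most $b|i-j|$ under $\pi_i$. For $G_1^2=\max(16L^2,8b^2/a)$, concentration gives $\int e^{2D_j^2/G_1^2}d\pi_i\le2e^{a(i-j)^2/2}$. By Jensen's inequality and Cauchy–Schwarz,
$$\int e^{\|\nabla\log(\pi_i/\pi)\|^2/G_1^2}d\pi_i\le\sum_j\int r_je^{D_j^2/G_1^2}d\pi_i\le2\sum_{k\in\mathbb Z}e^{g|k|/2-ak^2/4}=:C_{a,g}.$$
One more application of Jensen's inequality gives $S_\pi(\pi_i)^2\le G_1^2\max(1,\log C_{a,g})$. ∎
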